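\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite Multi-Player Games with a Value\\ under Every Information Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A converse of the minimax theorem is proved for finite games with payoff uncertainty and any number of players. If a zero-sum game has an optimal equilibrium (Guo \cite{guo}) in mixed strategies under every finite information structure, then each player's value is a sum of the values of fixed two-player zero-sum games, one against each opponent. More generally, if a game has a unique Nash payoff under every such structure, then that payoff is a fixed linear combination of values of two-sided zero-sum games and one-person decision problems. For games that are elementary in the sense of Myerson \cite{myerson}, this uniqueness is equivalent to two conditions on the payoff table. For stopping games with one unobserved exercise decision per player, in which every decision profile is strictly dominant in some state, it suffices to test common filtrations with three dates. Such a game has an optimal equilibrium under all of them only if it splits into single players and zero-sum pairs.

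\medskip
\noindent\textbf{Keywords:} minimax theorem, optimal equilibrium, $n$-player game, information structure, stopping game, dual reduction.\\
\noindent\textbf{AMS Subject Classification:} 91A06, 91A10, 91A27, 91A55.
\end{abstract}

\section{Introduction}

By the minimax theorem \cite{vn}, a finite two-player zero-sum game has a value whatever the players know about its payoffs. The stopping game of Dynkin \cite{dynkin}, which underlies the game options of Kifer \cite{kifer}, is robust in the same way. Even in continuous time it keeps a value, in randomised stopping times, under very general asymmetric information (De Angelis, Merkulov and Palczewski \cite{dmp}).

Several classes of multi-player games recover part of this theory. Kats and Thisse \cite{kt} introduced weakly unilaterally competitive (WUC) games, in which every equilibrium strategy guarantees the equilibrium payoff. Guo \cite{guo} called such equilibria \emph{optimal}. He constructed a stopping game for any number of players which has one, by redistributing the cost of each exercise among the remaining players. This was extended to affine redistribution by Guo and Rutkowski \cite{gr}, extended to continuous time by Nie and Rutkowski \cite{nr}, and applied to arbitrage pricing in \cite{gr2}. In another direction, zero-sum games played on the edges of a network can be solved by linear programming, although their Nash payoffs need not be unique (Cai, Candogan, Daskalakis and Papadimitriou \cite{ccdp}).

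The paper \cite{guo} closes with two observations on information. Its deterministic quitting game has the same value however much the players observe of each other. Its stochastic quitting game, where players may leave at different dates and so with different knowledge, can fail to have a pure equilibrium. This raises a question which goes beyond stopping games: which multi-player games have a value regardless of what the players know?

The main results are Theorems \ref{thmzero} and \ref{thmgeneral}. They apply to all games with finitely many states and actions, played in mixed strategies under finite information structures with a common prior. Theorem \ref{thmzero} says that if a zero-sum game has an optimal equilibrium under every information structure $\I$, then the value of player $i$ is
\[
v_i(\I)=\sum_{j\neq i}\val(g_{ij},\I),
\]
where $g_{ij}=-g_{ji}$ is a two-player zero-sum game between $i$ and $j$ which does not depend on $\I$. A multilateral contract of this kind is therefore always worth the same as a fixed portfolio of bilateral contracts. Theorem \ref{thmgeneral} drops every assumption of competitiveness. If the Nash payoff of a game is unique under every $\I$, then it is a fixed linear combination of values of zero-sum games between two sides, one of which may be empty. For elementary games, Theorem \ref{thmcriterion} gives a necessary and sufficient condition for this uniqueness.

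Theorem \ref{thmstopping} returns to stopping games, with one exercise decision per player and a richness assumption on the payoffs. There the same rigidity arises when everyone follows one flow of information, provided that the players decide at different dates without seeing each other's decisions. In this setting, if exercise payoffs are fixed in advance, no non-trivial redistribution rule preserves the value.

The closest earlier converse known to us is the theorem that strictly competitive two-player games are affine images of zero-sum games (Adler, Daskalakis and Papadimitriou \cite{adp}; see also \cite{kps}). It assumes that interests are opposed, whereas here their opposition is deduced. Three existing ideas enter the proofs. The first is the dual reduction of Myerson \cite{myerson,myerson2} (see also Viossat \cite{viossat}), applied to the obedience constraints of Bergemann and Morris \cite{bm}. The second is transference of decisionmaker indifference (Marx and Swinkels \cite{ms}), of which condition (C1) below is a linear form. The third is the integration of a monotone choice rule to a convex function, familiar from Rochet \cite{rochet} and Saks and Yu \cite{sy}. The versions needed here are proved in full.

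Section \ref{secvalue} fixes the definitions. Section \ref{secelementary} reduces a game to an elementary one and derives the conditions on its payoffs. Section \ref{secconstruction} constructs the value, first for zero-sum games and then in general. Section \ref{secstopping} treats stopping games. Three lemmas are proved in the appendix.

\section{Value and Information}\label{secvalue}

A \emph{game} $\G$ consists of players $\Mset=\{1,\ldots,m\}$ with $m\geq2$, a finite set of states $\Omega$, finite action sets $A_i$, and a payoff function
\[
\bm g=[g_1,\ldots,g_m]:\Omega\times A\to\R^m,\qquad A=\textstyle\prod_i A_i.
\]
It is \emph{zero-sum} if $\sum_i g_i=0$, and \emph{constant sum} if $\sum_i g_i$ depends only on the state. We write $\Prob(A_i)$ for the set of mixed actions and extend $\bm g$ multilinearly. The $i$-th unit vector of $\R^m$ is $\bm 1_i$.

\begin{definition}[Information Structure]
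An \emph{information structure} $\I$ consists of finite sets of \emph{types} $T_1,\ldots,T_m$ and a probability $p$ on $\Omega\times\prod_iT_i$. In the game $\G(\I)$, a strategy of player $i$ is a map $s_i:T_i\to\Prob(A_i)$, and the payoff vector is
\[
\bm V(s)=\sum_{\omega,t}p(\omega,t)\,\bm g\big(\omega,s_1(t_1),\ldots,s_m(t_m)\big).
\]
\end{definition}

An \emph{equilibrium} means a Nash equilibrium of $\G(\I)$. One always exists by Nash's theorem. When constructing information structures we do not normalise $p$, since this only rescales all payoffs.

\begin{definition}[Optimal Equilibrium, \cite{guo}]
A profile $s^*$ is an \emph{optimal equilibrium} if, for all $k$, $s_k$ and $s_{-k}$,
\[
V_k(s_k^*,s_{-k})\geq V_k(s^*)\geq V_k(s_k,s^*_{-k}).
\]
\end{definition}

These inequalities give $V_k(s^*)=\max_{s_k}\min_{s_{-k}}V_k(s_k,s_{-k})$, the maximin value of player $k$. In particular, all optimal equilibria have the same payoff.

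\begin{definition}[Determinate Game]
The game $\G$ is \emph{determinate} if, for every $\I$, all equilibria of $\G(\I)$ have the same payoff vector. This vector is the \emph{value} $\bm v(\I)$.
\end{definition}

\begin{proposition}\label{propconstant}
A constant sum game which has an optimal equilibrium under every information structure is determinate.
\end{proposition}
\begin{proof}
If $s^*$ is optimal and $s$ is any equilibrium, then $V_k(s)\geq V_k(s_k^*,s_{-k})\geq V_k(s^*)$ for all $k$. The two payoff vectors have the same sum, so they are equal.
\end{proof}

Likewise, $\G$ is determinate and has optimal equilibria if every $\G(\I)$ is WUC, because all equilibria of a WUC game are optimal \cite{kt}.

\begin{remark}
The law of the state is allowed to vary with $\I$. The hypotheses above are unchanged if it is fixed and has full support. Indeed, any $\I$ can be used on a publicly announced event of small probability, with the complementary event restoring the prescribed law. Uniqueness of the equilibrium payoff and existence of an optimal equilibrium both pass from the whole to the part.
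\end{remark}

The following games are the building blocks of the value.

\begin{definition}[Two-Sided Zero-Sum Game]\label{deftwosided}
A \emph{two-sided zero-sum game} consists of disjoint, possibly empty, sets of players $\Mset_+$ and $\Mset_-$, a finite action set for each of these players, and a function
\[
F(\omega,c)=\sum_{i\in\Mset_+}\sum_{j\in\Mset_-}F_{ij}(\omega,c_i,c_j)+\sum_{i\in\Mset_+\cup\Mset_-}F_i(\omega,c_i),
\]
which $\Mset_+$ maximises and $\Mset_-$ minimises.
\end{definition}

Under $\I$, the expectation of $F$ is affine in the joint strategy of either side. So this is a two-person zero-sum game in which each person acts through agents, and the minimax theorem gives it a value $\val(F,\I)$. The expectation is also additive over the members of a side. Hence a profile at which no single player can help his own side is a saddle point, and yields $\val(F,\I)$. One player on each side gives an ordinary two-player game, and one player in total gives a decision problem.

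\section{Elementary Games}\label{secelementary}

\subsection{Reduction}

A payoff table may contain actions which never matter, and nothing can be said about their payoffs. We first remove them.

\begin{definition}[Elementary Game]
The game $\G$ is \emph{elementary} if there is a probability $\mu$ on $\Omega\times A$ such that, for every player $i$ and all distinct $a,b\in A_i$,
\begin{equation}\label{eqobey}
\sum_{\omega,a_{-i}}\mu(\omega,a,a_{-i})\big(g_i(\omega,a,a_{-i})-g_i(\omega,b,a_{-i})\big)>0.
\end{equation}
\end{definition}

The inequalities are strict, so we always take $\mu$ with full support.

\begin{lemma}[Dual Reduction]\label{lemreduction}
For every game $\G$ there are finite non-empty sets $R_i\subseteq\Prob(A_i)$ such that the game $\G'$ with action sets $R_i$ is elementary, and for every $\I$, each equilibrium of $\G'(\I)$ is an equilibrium of $\G(\I)$.
\end{lemma}
\begin{proof}See Appendix \ref{appreduction}.\end{proof}

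In particular, if $\G$ is determinate then so is $\G'$, with the same value.

\subsection{Switches}

Let $\G$ be elementary. A \emph{belief} of player $i$ is a non-negative vector $\beta$ indexed by $Z_i=\Omega\times A_{-i}$. For a function $\varphi$ on $\Omega\times A$ and $a\in A_i$, let $\varphi^a$ be the function on $Z_i$ obtained by fixing $a$. The action $a$ is a \emph{best response} at $\beta$ if it maximises $\ip{g_i^a}{\beta}$. Given a profile $s$, type $t_i$ holds the belief
\begin{equation}\label{eqbelief}
\beta_{t_i}(\omega,a_{-i})=\sum_{t_{-i}}p(\omega,t)\prod_{j\neq i}s_j(t_j)(a_j).
\end{equation}
The profile is an equilibrium exactly when every type uses only best responses.

\begin{definition}[Switch]
A \emph{switch} of player $i$ is an ordered pair $e=(a,a')$ of distinct actions such that, at some strictly positive belief, the set of best responses is exactly $\{a,a'\}$. We write $\Delta_e\varphi=\varphi^{a'}-\varphi^a$ and $n_e=\Delta_eg_i$. Switches $e,f$ of two different players \emph{interact} if $\Delta_e\Delta_f\bm g$ is not identically zero.
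\end{definition}

By \eqref{eqobey}, $n_e\neq0$. The strictly positive beliefs with best responses $\{a,a'\}$ form a non-empty, relatively open subset of the hyperplane $n_e^\perp$.

\begin{lemma}\label{lempath}
If $a$ is a best response at $\beta$, then any $b\in A_i$ is joined to $a$ by a path of switches $e$, with no repeated action, such that $\ip{n_e}{\beta}\geq0$ at every step.
\end{lemma}
\begin{proof}See Appendix \ref{apppath}.\end{proof}

Taking $\beta=0$ shows that any two actions are joined by switches. If $b$ is also a best response at $\beta$, then so is every action on the path, and $\ip{n_e}{\beta}=0$ at every step.

\subsection{Existence of Value}

Consider the following conditions.
\begin{itemize}
\item[(C1)] For every switch $e$ there is a vector $\bm d_e\in\R^m$ with $\Delta_e\bm g=n_e\bm d_e$.
\item[(C2)] If $e$ interacts with a switch of player $j$, then $d_{e,j}<0$.
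\item[(C3)] If $e$ is a switch of player $i$, then $d_{e,k}\leq0$ for all $k\neq i$.
\end{itemize}
Under (C1), a switch of player $i$ changes all payoffs in fixed proportions, with $d_{e,i}=1$. If it interacts with a switch $f$ of player $j$, then $\Delta_e\Delta_f\bm g=(\Delta_fn_e)\bm d_e=(\Delta_en_f)\bm d_f$ gives
\begin{equation}\label{eqparallel}
\bm d_e=d_{e,j}\,\bm d_f,\qquad d_{e,j}\neq0.
\end{equation}
So (C1) and (C3) together imply (C2).

\begin{theorem}\label{thmcriterion}
An elementary game is determinate if and only if it satisfies \textup{(C1)} and \textup{(C2)}.
\end{theorem}

\begin{proof}
Sufficiency is proved by construction in Proposition \ref{propformula}. For necessity, start from the structure with $T_i=A_i$ and $p=\mu$. We call its types \emph{old}, and say that an old type \emph{obeys} if it plays the action it is named after. By \eqref{eqobey}, obedience is a strict equilibrium. If new types are added with sufficiently small total mass, obedience remains optimal for every old type when the other old types obey, whatever the new types do. Below, $\varepsilon>0$ is small enough for this.

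(Condition C1) Let $e=(a,a')$ be a switch of player $i$, and let $\beta>0$ have best responses $\{a,a'\}$. Add a type $*_i$ with $p(\omega,*_i,a_{-i})=\varepsilon\beta(\omega,a_{-i})$. We obtain an equilibrium whether $*_i$ plays $a$ or $a'$. The two payoff vectors agree, so $\ip{\Delta_eg_k}{\beta}=0$ for all $k$. This holds on a relatively open subset of $n_e^\perp$. Hence each $\Delta_eg_k$ is a multiple of $n_e$.

(Condition C2) Suppose that switches $e=(a,a')$ of player $i$ and $f=(b,b')$ of player $j$ interact and violate (C2). By \eqref{eqparallel}, $c=d_{e,j}>0$. Choose $z\in\Omega\times A_{-ij}$ with $D=\Delta_e\Delta_fg_i(z)\neq0$. Reversing $f$ if necessary, assume $D>0$. Then $\Delta_e\Delta_fg_j(z)=cD>0$.

Let $\beta>0$ and $\gamma>0$ be beliefs of $i$ and $j$ with best responses $\{a,a'\}$ and $\{b,b'\}$. Writing $\delta$ for unit masses, put
\[
\beta'=\beta+\eta(\delta_{z,b'}-\delta_{z,b}),\qquad \gamma'=\gamma+\eta(\delta_{z,a'}-\delta_{z,a}).
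\]
Take $\eta>0$ so small that these beliefs are positive and have no new best responses. Since $\ip{n_e}{\beta'}=\eta D$ and $\ip{n_f}{\gamma'}=\eta cD$, their best responses are $a'$ and $b'$.

Now add two types $*_i$ and $*_j$. They occur together at $z$ with mass $\varepsilon\eta$. Against old types of all other players, $*_i$ has the masses $\varepsilon(\beta-\eta\delta_{z,b})$ and $*_j$ has the masses $\varepsilon(\gamma-\eta\delta_{z,a})$. If the new types play $(a,b)$, their beliefs are $\varepsilon\beta$ and $\varepsilon\gamma$. If they play $(a',b')$, their beliefs are $\varepsilon\beta'$ and $\varepsilon\gamma'$. So both profiles are equilibria. Changing first the action of $*_j$ and then that of $*_i$, we find that their payoffs differ by
\[
\varepsilon\ip{n_f}{\gamma}\bm d_f+\varepsilon\ip{n_e}{\beta'}\bm d_e=\varepsilon\eta D\,\bm d_e\neq\bm 0.
\]
This contradicts determinacy.
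\end{proof}

Optimal equilibria supply the third condition.

\begin{lemma}\label{lemsign}
Suppose that $\G$ is determinate and has an optimal equilibrium under every $\I$. Then any game $\G'$ as in Lemma \ref{lemreduction} satisfies \textup{(C1)--(C3)}.
\end{lemma}
\begin{proof}
Only (C3) remains. In $\G'$, take $e=(a,a')$ and $\beta$ as in the proof of (C1). For small $\eta>0$, the beliefs $\beta_\pm=\beta\pm\eta n_e$ are positive, with best response $a'$ at $\beta_+$ and $a$ at $\beta_-$. Form $\I_0$ by adding one type of player $i$ with masses $2\varepsilon\beta$, and $\I_1$ by adding two types with masses $\varepsilon\beta_+$ and $\varepsilon\beta_-$. Comparing the equilibria in which the old types obey gives
\[
\bm v(\I_1)-\bm v(\I_0)=\varepsilon\ip{n_e}{\beta_+}\bm d_e,\qquad \ip{n_e}{\beta_+}>0.
\]
Passing from $\G(\I_0)$ to $\G(\I_1)$ only enlarges the strategy set of player $i$. This cannot raise the maximin value of a player $k\neq i$, which equals $v_k$. Hence $d_{e,k}\leq0$.
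\end{proof}

The conditions rule out any joint effect of three players. Fix a reference profile $o\in A$ from now on.

\begin{lemma}[Pairwise Form]\label{lempairwise}
If an elementary game satisfies \textup{(C1)} and \textup{(C2)}, then
\begin{equation}\label{eqpairwise}
\bm g(\omega,a)=\bm g(\omega,o)+\sum_i\bm r_i(\omega,a_i)+\sum_{i<j}\bm b_{ij}(\omega,a_i,a_j),
\end{equation}
where $\bm r_i$ vanishes if $a_i=o_i$, and $\bm b_{ij}$ vanishes if $a_i=o_i$ or $a_j=o_j$. If \textup{(C3)} also holds and a switch $e$ of player $i$ interacts with a switch of player $j$, then $\bm d_e=\bm1_i-c\bm1_j$ for some $c>0$.
\end{lemma}
\begin{proof}
Let $e,f,h$ be switches of three different players. If $\Delta_e\Delta_f\Delta_h\bm g$ were not identically zero, they would interact in pairs. By \eqref{eqparallel} and (C2), each of $\bm d_e,\bm d_f,\bm d_h$ would be a negative multiple of both others, which is impossible. Any two actions are joined by switches, so every mixed difference of $\bm g$ in three players vanishes. Expanding $\bm g(\omega,a)$ in mixed differences about $o$ gives \eqref{eqpairwise}.

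For the last claim, $\bm d_e$ is a negative multiple of $\bm d_f$ for a switch $f$ of player $j$. Both vectors are non-positive outside $\{i,j\}$, so both vanish there.
\end{proof}

We write $\bm b_{ji}$ for the same function as $\bm b_{ij}$, and $r_{i,k}$, $b_{ij,k}$ for $k$-th coordinates.

\section{Construction of Value}\label{secconstruction}

The pairwise form is not yet a decomposition of the value. A player uses one action against all opponents, and might have to trade one contest off against another. This section shows that he never has to.

\subsection{Zero and Constant Sum Games}

A constant sum game becomes zero-sum when the total is subtracted from one player's payoff, so it is enough to treat zero-sum games.

\begin{theorem}[Value by Pairs]\label{thmzero}
Let $\G$ be a finite zero-sum game which has an optimal equilibrium under every information structure. Then there are finite sets $R_i\subseteq\Prob(A_i)$ and functions $g_{ij}$ on $\Omega\times R_i\times R_j$, with $g_{ji}(\omega,a_j,a_i)=-g_{ij}(\omega,a_i,a_j)$, such that $g_i=\sum_{j\neq i}g_{ij}$ on $\Omega\times\prod_kR_k$ and
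\begin{equation}\label{eqzero}
v_i(\I)=\sum_{j\neq i}\val(g_{ij},\I)\qquad\text{for all $i$ and $\I$}.
\end{equation}
Here $i$ maximises $g_{ij}$ and $j$ minimises it. Conversely, for any such antisymmetric family of finite two-player games, \eqref{eqzero} is the value of a zero-sum game with an optimal equilibrium under every $\I$.
\end{theorem}

\begin{proof}
By Proposition \ref{propconstant} and Lemma \ref{lemsign}, the reduced game $\G'$ satisfies (C1)--(C3) and has the same value as $\G$. We work in $\G'$. The coordinates of each $\bm d_e$ sum to zero, so $c=1$ in Lemma \ref{lempairwise}. Every value of $\bm b_{ij}$ is a sum of terms $\Delta_e\Delta_f\bm g$ over switches of $i$ and $j$, hence a multiple of $\bm1_i-\bm1_j$. Define
\[
g_{ij}=b_{ij,i}+r_{j,i}-r_{i,j}+\frac{g_i(\omega,o)-g_j(\omega,o)}{m}.
\]
Then $g_{ji}=-g_{ij}$. The coordinates of $\bm r_i$ and of $\bm g(\omega,o)$ sum to zero, so \eqref{eqpairwise} gives $\sum_{j\neq i}g_{ij}=g_i$.

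Let $e$ be a switch of player $i$. In the sum for $g_j$, only $g_{ji}$ depends on $a_i$. Therefore
\[
\Delta_eg_{ij}=-\Delta_eg_j=-d_{e,j}\,n_e,\qquad -d_{e,j}\geq0.
\]
Along the paths of Lemma \ref{lempath}, $\ip{g_{ij}^a}{\beta}$ is thus non-decreasing. So every best response at $\beta$ maximises $\ip{g_{ij}^a}{\beta}$ for all $j$ at once. It follows that in any equilibrium $s$ of $\G'(\I)$, the pair $(s_i,s_j)$ is a saddle point for $g_{ij}$. Taking expectations in $g_i=\sum_jg_{ij}$ proves \eqref{eqzero}.

For the converse, let every player choose a separate action against each opponent. Saddle points of the two-player games then form an optimal equilibrium.
\end{proof}

\begin{corollary}
An elementary zero-sum game has an optimal equilibrium under every $\I$ if and only if $g_i=\sum_{j\neq i}g_{ij}$ for an antisymmetric family of two-player games such that, at every belief, each best response of player $i$ maximises the expectation of every $g_{ij}$.
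\end{corollary}
\begin{proof}
Necessity is the proof above with $\G'=\G$. Conversely, any equilibrium is a saddle point in each pair. So $s_i$ guarantees $\sum_j\val(g_{ij},\I)$, which is its equilibrium payoff.
\end{proof}

\begin{remark}
By \eqref{eqzero}, the value depends on $\I$ only through the laws of the triples $(\omega,t_i,t_j)$. The passage to mixed actions cannot be omitted. With one state, $A_i=\{-1,1\}$ and $\bm g=a_1a_2a_3\,[2,-1,-1]$, each player guarantees zero by tossing a coin, although $\bm g$ is not a sum of two-player games. The theorem holds here with $R_i$ consisting of the coin toss alone.
\end{remark}

\subsection{General Games}

\begin{theorem}[Converse of the Minimax Theorem]\label{thmgeneral}
Let $\G$ be a finite determinate game. Then there are two-sided zero-sum games $F^1,\ldots,F^N$ and vectors $\bm d^1,\ldots,\bm d^N\in\R^m$ such that
\begin{equation}\label{eqgeneral}
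\bm v(\I)=\sum_{l=1}^N\val(F^l,\I)\,\bm d^l\qquad\text{for every }\I.
\end{equation}
If $\G$ also has an optimal equilibrium under every $\I$, then each side of each $F^l$ can be taken to contain at most one player.
\end{theorem}

By Lemma \ref{lemreduction}, the necessity part of Theorem \ref{thmcriterion} and Lemma \ref{lemsign}, the theorem follows from the next proposition. The proposition also completes the proof of Theorem \ref{thmcriterion}.

\begin{proposition}\label{propformula}
Let an elementary game satisfy \textup{(C1)} and \textup{(C2)}. Then there are $F^l$ and $\bm d^l$ such that, for every $\I$, every equilibrium payoff equals the right-hand side of \eqref{eqgeneral}. Under \textup{(C3)}, each side can be taken to contain at most one player.
\end{proposition}

The plan is to sort the interactions by the direction of $\bm d_e$, and to form one zero-sum game for each direction. The terms $\bm r_i$ do not split accordingly, so suitable replacements must be built. This is the purpose of the following lemma. For functions on $Z_i$, write $\psi\equiv\psi'$ if $\psi-\psi'$ depends only on $\omega$. Elements $\kappa\in\R^\Omega$ are also viewed as functions on $Z_i$.

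\begin{lemma}[Integration]\label{lemintegration}
In an elementary game, fix a player $i$ and vectors $\psi_a\in\R^{Z_i}$, $a\in A_i$. Suppose that for every switch $e=(a,a')$ there is $\lambda_e\geq0$ with $\psi_{a'}-\psi_a\equiv\lambda_en_e$. Then there is a finite set $C\subset A_i\times\R^\Omega$ with the following property. For every belief $\beta$ and every best response $a$ at $\beta$, the maximum
\[
H(\beta)=\max_{(b,\kappa)\in C}\ip{\psi_b+\kappa}{\beta}
\]
is attained by a pair whose first coordinate is $a$.
\end{lemma}
\begin{proof}See Appendix \ref{appintegration}.\end{proof}

\begin{proof}[Proof of Proposition \ref{propformula}]
(Step 1: sorting the interactions) Let $\Lset$ be the finite set of lines $\R\bm d_e$, where $e$ interacts with some switch. Choose a non-zero vector $\bm d^L$ on each $L\in\Lset$. Put $\chi_L(e)=1$ if $\bm d_e\in L$ and $\chi_L(e)=0$ otherwise. Take paths of switches from $o_i$ to $a_i$ and from $o_j$ to $a_j$, and define the real number $B_{ij}^L(\omega,a_i,a_j)$ by
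\begin{equation}\label{eqsort}
B_{ij}^L(\omega,a_i,a_j)\,\bm d^L=\sum_{e}\sum_{f}\chi_L(e)\,\Delta_e\Delta_f\bm b_{ij}(\omega),
\end{equation}
where $e$ and $f$ run along the two paths. The right-hand side lies in $L$, because $\Delta_e\Delta_f\bm b_{ij}=\Delta_e\Delta_f\bm g$.

The sum over $f$ telescopes, so the second path is irrelevant. By \eqref{eqparallel}, $\chi_L(e)=\chi_L(f)$ whenever $\Delta_e\Delta_f\bm b_{ij}\neq\bm0$. So the first path is irrelevant too, and $B_{ij}^L$ and $B_{ji}^L$ are the same function. Moreover $\bm b_{ij}=\sum_LB_{ij}^L\bm d^L$, and (C2) shows that $B_{ij}^L=0$ unless $d_i^Ld_j^L<0$.

For $d_i^L\neq0$ and $a\in A_i$, put
\[
\psi_a^L(\omega,a_{-i})=d_i^L\sum_{j\neq i}B_{ij}^L(\omega,a,a_j).
\]
By \eqref{eqsort} and \eqref{eqpairwise}, each switch $e=(a,a')$ of player $i$ satisfies
\[
\psi_{a'}^L-\psi_a^L=\chi_L(e)\sum_{j\neq i}\Delta_eb_{ij,i}\equiv\chi_L(e)\,n_e.
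\]
Lemma \ref{lemintegration} therefore provides a finite set $C_i^L$ and a function $H_i^L$.

(Step 2: the zero-sum games) Let $\Mset_+^L=\{i:d_i^L>0\}$ and $\Mset_-^L=\{i:d_i^L<0\}$. Give each of these players the actions $(a_i,\kappa_i)\in C_i^L$, and set
\[
F^L=\sum_{i\in\Mset_+^L}\sum_{j\in\Mset_-^L}B_{ij}^L(\omega,a_i,a_j)+\sum_{i:\,d_i^L\neq0}\frac{\kappa_i(\omega)}{d_i^L}.
\]
This is a two-sided zero-sum game. Under (C3), both sides are singletons by Lemma \ref{lempairwise}. The function $d_i^LF^L$ equals $\psi_{a_i}^L+\kappa_i$ plus terms which player $i$ does not control.

Let $s$ be any equilibrium of $\G(\I)$, with beliefs \eqref{eqbelief}. Whenever type $t_i$ plays $a$ under $s$, let him play in $F^L$ a pair $(a,\kappa^L)$ which attains $H_i^L(\beta_{t_i})$. Such a pair exists because $a$ is a best response. No player $i$ can then raise the expectation of $d_i^LF^L$. By the observation after Definition \ref{deftwosided}, the expectation of $F^L$ at this profile is $\val(F^L,\I)$.

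(Step 3: the remainder) For a belief $\beta$ of player $i$, choose a best response $a$ and pairs $(a,\kappa^L)$ attaining $H_i^L(\beta)$. With sums over the lines $L$ such that $d_i^L\neq0$, define
\begin{align}
\bm\rho_i(\beta)&=\Big\langle\bm r_i(\cdot,a)-\sum_L\frac{\kappa^L}{d_i^L}\,\bm d^L,\ \beta\Big\rangle\label{eqrho1}\\
&=\ip{\bm g^a-\bm g^{o_i}}{\beta}-\sum_L\frac{H_i^L(\beta)}{d_i^L}\,\bm d^L.\label{eqrho2}
\end{align}
The two expressions agree because $\bm g^a-\bm g^{o_i}=\bm r_i(\cdot,a)+\sum_L\psi_a^L\bm d^L/d_i^L$.

By (C1) and Lemma \ref{lempath}, $\ip{\bm g^a}{\beta}$ is the same for all best responses $a$. Each action is a best response on a closed set of beliefs, so \eqref{eqrho2} shows that $\bm\rho_i$ is well defined and continuous. On the convex set of beliefs with a given marginal $q$ on $\Omega$, \eqref{eqrho1} takes finitely many values. Hence $\bm\rho_i$ is constant there, and we may write it as $\bar{\bm\rho}_i(q)$.

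The marginal of $\beta_{t_i}$ is $q_{t_i}=\sum_{t_{-i}}p(\cdot,t)$. Subtracting the expectations found in Step 2 from that of \eqref{eqpairwise} now gives
\begin{equation}\label{eqremainder}
\bm V(s)=\sum_{L\in\Lset}\val(F^L,\I)\,\bm d^L+\sum_{\omega,t}p(\omega,t)\,\bm g(\omega,o)+\sum_i\sum_{t_i}\bar{\bm\rho}_i(q_{t_i}).
\end{equation}
The right-hand side does not depend on $s$.

(Step 4: decision problems) A coordinate of $\bar{\bm\rho}_i$ is continuous, and at each $q$ it equals one of finitely many linear functions $\ell_1,\ldots,\ell_n$. Adding $K\sum_{u<w}|\ell_u-\ell_w|$, with $K$ large, makes every change of slope along a generic segment non-negative. So this coordinate is a difference of two functions of the form $\max_c\ip{f_c}{q}$, with finitely many $f_c\in\R^\Omega$. Now $\sum_{t_i}\max_c\ip{f_c}{q_{t_i}}$ is the value of the decision problem in which player $i$ chooses $c$ and receives $f_c(\omega)$. Each coordinate of the middle term of \eqref{eqremainder} is the value of a decision problem with one action. Thus \eqref{eqremainder} has the form \eqref{eqgeneral}.
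\end{proof}

\section{Stopping Games}\label{secstopping}

\subsection{Multiple Period Contracts}

Consider a contract on a finite event tree, with finitely many choices at each decision, whose payoffs are fixed functions of the scenario and the decisions. It is a game in the sense of Section \ref{secvalue}, with scenarios as states and complete plans as actions. An information structure describes signals received before play starts. Theorems \ref{thmzero} and \ref{thmgeneral} therefore apply to every such contract, whatever its exercise rules.

The structures used in Section \ref{secelementary} involve correlated private signals. For simple stopping games, much less is needed.

\subsection{Exercise at Different Dates}

\begin{definition}
A \emph{rich exercise game} has $A_i=\{0,1\}$ for all $i$, where $0$ means exercise, and for every profile $c\in A$ it has a state $\omega_c$ in which $c_i$ is strictly dominant for every player $i$. A \emph{three-date structure} is given by finite signals $y_1,y_2$, jointly distributed with $\omega$, and dates $\tau_i\in\{0,1,2\}$. The type of player $i$ is $(y_u)_{1\leq u\leq\tau_i}$.
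\end{definition}

In a three-date structure everyone observes the same filtration. Player $i$ decides at date $\tau_i$ and does not see earlier decisions. A rich exercise game is elementary, as the uniform law on the points $(\omega_c,c)$ shows. We write $\Delta_i$, $n_i$ and $\bm d_i$ for the objects attached to the switch $(0,1)$ of player $i$.

\begin{theorem}\label{thmstopping}
Let $\G$ be a rich exercise game.
\begin{enumerate}
\item If the equilibrium payoff is unique under every three-date structure, then $\G$ is determinate.
\item The following are equivalent.
\begin{enumerate}
\item There is an optimal equilibrium under every three-date structure.
\item There is an optimal equilibrium under every information structure.
\item The players can be partitioned into singletons and pairs so that
\[
\bm g=\bm g_0(\omega)+\sum_{\{i\}}f_i(\omega,a_i)\,\bm d_i+\sum_{\{i,j\}}f_{ij}(\omega,a_i,a_j)\,(\bm1_i-c_{ij}\bm1_j),
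\]
where $c_{ij}>0$, $d_{i,i}=1$ and $d_{i,k}\leq0$ for $k\neq i$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Consider families $(q_c)_{c\in A}$ of strictly positive vectors on $\Omega$ such that, for payoffs averaged by $q_c$, the action $c_k$ is strictly dominant for every $k$. Regard $q_c(\omega)$ as the mass of the state $\omega$ together with a signal $c$. In every equilibrium, a player $k$ who sees this signal plays $c_k$. For $S\subseteq\Mset$, let $\Gamma_S$ be the set of all vectors
\[
\gamma(\omega,a_{-S})=\sum_{c:\,c_{-S}=a_{-S}}q_c(\omega)
\]
obtained from such families. It is an open convex cone, being the image of one under a surjective linear map. Its closure contains the unit mass at each $(\omega_c,c_{-S})$. In particular $\ip{n_i}{\cdot}$ takes all real values on $\Gamma_{\{i\}}$.

For $\beta\in\Gamma_{\{i\}}$, let $\I_\beta$ be a corresponding structure in which player $i$ decides at date $0$ and the others decide after seeing $c$. Its equilibria are the profiles in which the others follow $c$ and player $i$ uses best responses at $\beta$.

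(Statement 1) If $\ip{n_i}{\beta}=0$, uniqueness under $\I_\beta$ gives $\ip{\Delta_i\bm g}{\beta}=\bm0$. This holds on a relatively open subset of $n_i^\perp$, which proves (C1).

Suppose that (C2) fails. Then for some $i\neq j$ the function $D=\Delta_i\Delta_jg_i$ is non-zero and $d_{i,j}>0$. Let $u$ be $n_i$ with $a_j=0$, and let $w$ be $n_j$ with $a_i=0$. Like $D$, these are functions on $\Omega\times A_{-ij}$. By richness, $(u,w)$ takes values in all four open quadrants, so $u$ and $w$ are linearly independent. Thus $D$ is not a multiple of both. Since $\Delta_i\Delta_jg_j=d_{i,j}D$ and $d_{j,i}=1/d_{i,j}$, the situation is symmetric, and we may assume that $D$ is not a multiple of $w$.

Choose $\gamma\in\Gamma_{\{i,j\}}$ with $\ip{w}{\gamma}=0$ and $\ip{D}{\gamma}\neq0$. Put $b=0$ if $\ip{D}{\gamma}>0$, and $b=1$ otherwise. Then choose $\beta\in\Gamma_{\{i\}}$ with
\[
\ip{n_i}{\beta}+\ip{n_i|_{a_j=b}}{\gamma}=0.
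\]
Let $i$ decide at date $0$, $j$ at date $1$ and everyone else at date $2$. The signal $y_1$ is either a profile $c$, with masses generating $\beta$, or a symbol $*$. In the first case $y_2=y_1$. In the second case $y_2$ is a profile $c$, with masses generating $\gamma$. Only two decisions are not settled by dominance: that of $i$, and that of $j$ after $*$.

At $(0,b)$ both players are indifferent, so this is an equilibrium. At $(1,1-b)$, the gain from action $1$ over action $0$ is $|\ip{D}{\gamma}|$ for $i$ and $d_{i,j}\ip{D}{\gamma}$ for $j$. So this is an equilibrium too. By (C1) their payoffs differ by $|\ip{D}{\gamma}|\,\bm d_i\neq\bm0$, a contradiction. Hence (C2) holds and Theorem \ref{thmcriterion} applies.

(Statement 2) Clearly (b) implies (a). Assume (a). When $\ip{n_i}{\beta}\neq0$, the equilibrium under $\I_\beta$ is unique, hence optimal. A deviation by $i$ then hurts nobody else, so
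\[
\ip{\Delta_ig_k}{\beta}\,\ip{n_i}{\beta}\leq0\qquad\text{for all }k\neq i,\ \beta\in\Gamma_{\{i\}}.
\]
Approaching $n_i^\perp$ from both sides shows that $\ip{\Delta_ig_k}{\cdot}$ vanishes on $n_i^\perp\cap\Gamma_{\{i\}}$. This gives (C1), and the inequality then gives (C3). By Lemma \ref{lempairwise}, a player $i$ who interacts with $j$ has $\bm d_i=\bm1_i-c_{ij}\bm1_j$, and so interacts with nobody else. In \eqref{eqpairwise}, $\bm r_i$ is always a multiple of $\bm d_i$, and for an interacting pair so are $\bm r_j$ and $\bm b_{ij}$. This proves (c).

Finally assume (c). Let each singleton maximise the expectation of $f_i$, and let each pair play a saddle point of $f_{ij}$. Nobody gains by deviating, and deviations by the others cannot lower his payoff. This proves (b).
\end{proof}

\begin{corollary}\label{corredistribution}
In a rich exercise game, suppose that every player $k$ who exercises receives an amount $X_k(\omega)$ which does not depend on the other decisions. If some player's decision can affect another player's payoff, then some three-date structure has no optimal equilibrium, even in mixed strategies.
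\end{corollary}
\begin{proof}
Otherwise (C1) holds by the proof above, so $\Delta_ig_k=d_{i,k}n_i$ for $k\neq i$. In a state $\omega_c$ with $a_k=0$, the left-hand side is zero and $n_i$ is not. Hence $d_{i,k}=0$ for all $k\neq i$.
\end{proof}

\begin{remark}
In the game of \cite{guo}, if the set $\Eset$ exercises, then a player $k\notin\Eset$ receives
\[
P_k-\frac{\alpha_k}{1-\alpha(\Eset)}\sum_{i\in\Eset}(X_i-P_i),\qquad \alpha(\Eset)=\sum_{i\in\Eset}\alpha_i,\quad\alpha_i>0.
\]
When $\alpha(\Mset)<1$, this game is rich for $\bm X=\bm0$ and a suitable random $\bm P$. Given the set $S$ of players who exercise in $c$, put $x=1-\alpha(S)$ and $y=1-\alpha(\Mset\setminus S)$, so that $x+y>1$. In state $\omega_c$, take $P_k=-\alpha_kx$ for $k\in S$ and $P_k=\alpha_ky$ otherwise. Let $\sigma=\alpha(\Eset\cap S)\leq1-x$ and $\tau=\alpha(\Eset\setminus S)\leq1-y$. The gain from exercising has the sign of $x(1-\tau)-\tau y>0$ if $k\in S$, and of $\sigma x-y(1-\sigma)<0$ if $k\notin S$.

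Corollary \ref{corredistribution} thus yields, for all such weights, a stochastic quitting game with unobserved exits, one exercise date per player, and no optimal equilibrium. The same is true for any other non-trivial redistribution rule, affine or not, under which the game is rich.
\end{remark}

\begin{remark}
The proofs use the finiteness of the action sets, and no claim is made for continuous time. Also, a game which is not constant sum may have optimal equilibria alongside equilibria with other payoffs. Such games are covered here only by Theorem \ref{thmstopping}.
\end{remark}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lemreduction}}\label{appreduction}

This is the argument of Myerson \cite{myerson}, with the state added. Suppose that $\G$ is not elementary. Apply the minimax theorem to the matrix of the system \eqref{eqobey}. It gives numbers $Q_i(a,b)\geq0$ for $a\neq b$, not all zero, such that
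\begin{equation}\label{eqdual}
\sum_i\sum_{b\in A_i}Q_i(a_i,b)\big(g_i(\omega,b,a_{-i})-g_i(\omega,a)\big)\geq0\qquad\text{for all }(\omega,a)\in\Omega\times A.
\end{equation}
Diagonal entries do not affect this sum. After scaling, choose them so that each $Q_i$ is a stochastic matrix. Let $R_i$ consist of the stationary laws of the recurrent classes of $Q_i$. Then $|R_i|\leq|A_i|$, with equality only if $Q_i$ is the identity. So the total number of actions decreases.

Fix $i$, $a_i$ and $\omega$, and average \eqref{eqdual} over independent $a_j$ with laws $x_j\in R_j$, $j\neq i$. By stationarity, the terms belonging to the players $j\neq i$ vanish. Hence
\[
g_i\big(\omega,Q_i(a_i,\cdot),x_{-i}\big)\geq g_i(\omega,a_i,x_{-i}).
\]
The same holds for all powers of $Q_i$, and for their Ces\`aro limit. The rows of that limit are mixtures of elements of $R_i$. So against opponents restricted to the sets $R_j$, every action of $i$ is matched or bettered in all states by a fixed mixture from $R_i$. Thus, under every $\I$, equilibria of the restricted game are equilibria of $\G$.

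Repeat the construction until the game is elementary. This takes finitely many steps, and the resulting actions are mixtures of the original ones. \qed

\subsection{Proof of Lemma \ref{lempath}}\label{apppath}

For $c\in A_i$, let $U_c$ be the open set of strictly positive beliefs at which $c$ is the only best response. It is non-empty by \eqref{eqobey}. Hence no vector $g_i^c$ is a convex combination of the others, and no three are collinear. A tie between two actions therefore defines a hyperplane, and a tie among three defines a subspace of codimension two.

The belief $\beta$ is in the closure of $U_a$, because $\beta+\varepsilon\gamma\in U_a$ for $\gamma\in U_a$ and $\varepsilon>0$. Choose $\beta'\in U_a$ close to $\beta$ and on none of the tie hyperplanes. Then choose $\beta''\in U_b$ outside the finitely many hyperplanes spanned by $\beta'$ and one of the subspaces of codimension two. The segment from $\beta''$ to $\beta'$ contains no triple tie and finitely many double ties. Along it, the best response passes from $b$ to $a$ through switches $e$ with $\ip{n_e}{\beta'}>0$. In particular no action is repeated.

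There are finitely many such paths, so one of them occurs for a sequence $\beta'\to\beta$. This path has the required property. \qed

\subsection{Proof of Lemma \ref{lemintegration}}\label{appintegration}

For a belief $\beta$, let $\beta_0$ be the belief with the same marginal on $\Omega$ which is concentrated on the actions $o_{-i}$. It depends linearly on $\beta$. Put $\beta_s=(1-s)\beta_0+s\beta$. Every $\kappa\in\R^\Omega$ is orthogonal to $\beta-\beta_0$. Define
\[
h(\beta)=\int_0^1\ip{\psi_{a(s)}}{\beta-\beta_0}\,ds,
\]
where $a(s)$ is a best response at $\beta_s$.

(Step 1: $h$ is well defined and continuous) Apart from at most $|A_i|+1$ points, $[0,1]$ is a union of open intervals on which the set of best responses is constant. By Lemma \ref{lempath}, two best responses on such an interval are joined by switches with $\ip{n_e}{\beta_s}=0$ throughout the interval. Then $\ip{n_e}{\beta-\beta_0}=0$, so the integrand there does not depend on the choice of $a(s)$.

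If $\beta^n\to\beta$, then for each $s$ every best response at $\beta_s^n$ is a best response at $\beta_s$ once $n$ is large. So the integrands converge for all but finitely many $s$, and dominated convergence gives $h(\beta^n)\to h(\beta)$.

(Step 2: $h$ is piecewise linear) Let $a$ be a best response at $\beta$. Choose one best response on each of the open intervals, and call the first one $b$. Join consecutive choices by paths from Lemma \ref{lempath} at the dividing points, and join the last choice to $a$ at $s=1$. This gives a path of switches $e$ from $b$ to $a$, of length bounded in terms of $|A_i|$, and times $s_e$ with $\ip{n_e}{\beta_{s_e}}=0$. Since $\beta-\beta_s=(1-s)(\beta-\beta_0)$,
\begin{align*}
h(\beta)&=\ip{\psi_b}{\beta-\beta_0}+\sum_e(1-s_e)\lambda_e\ip{n_e}{\beta-\beta_0}\\
&=\Big\langle\psi_b-\psi_b(\cdot,o_{-i})+\sum_e\lambda_en_e,\ \beta\Big\rangle.
\end{align*}
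The vector paired with $\beta$ in the last line is $\equiv\psi_a$. It belongs to a finite set $\Psi$ which does not depend on $\beta$.

Cut the open orthant by the hyperplanes on which two actions tie, and by those on which two distinct elements of $\Psi$ agree. On each resulting open chamber there is a single best response $a$. By continuity, $h$ is linear on the chamber, with gradient $\equiv\psi_a$.

(Step 3: making $h$ convex) Let $\mathcal N$ contain one normal vector for each of these hyperplanes whose normal depends only on $\omega$. For $K>0$, put
\[
H(\beta)=h(\beta)+K\sum_{\nu\in\mathcal N}|\ip{\nu}{\beta}|.
\]
This is again linear on each chamber, with gradient $\equiv\psi_a$. Consider two chambers with a common facet, and let its normal $\nu$ point into the second. By continuity, the gradient of $h$ jumps by $c\nu$ for some real $c$.

If $\nu$ depends only on $\omega$, then for large $K$ the gradient of $H$ jumps by a non-negative multiple of $\nu$. One $K$ serves for all of the finitely many facets.

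If $\nu$ does not depend only on $\omega$, the added term has no jump. When the two chambers have the same best response, $c\nu\equiv0$ and so $c=0$. Otherwise their best responses form a switch $e$, because triple ties have codimension two. Then $n_e$ is a positive multiple of $\nu$, and $c\nu\equiv\lambda_en_e$ gives $c\geq0$.

So $H$ is convex along every segment in the open orthant which crosses the hyperplanes one at a time. By continuity it is convex on the closed orthant, and hence is the maximum of its linear pieces. Let $C$ consist of the pairs $(a,\kappa)$, one for each chamber, where $a$ is the best response and $\psi_a+\kappa$ is the gradient of $H$.

If $a$ is a best response at $\beta$, then $\beta$ lies in the closure of $U_a$, as in Appendix \ref{apppath}. So it lies in the closure of a chamber with best response $a$. The pair belonging to that chamber attains $H(\beta)$. \qed

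\end{document}
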